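# Near-Optimal Vehicle-Target Assignment by Local Negotiation: A Characterization Under Engagement Costs

Claude

*Autonomous unpublished manuscript*

*We ask for which target utilities self-interested vehicles can quickly negotiate a near-optimal assignment. Call a target utility "nonbranching" if, under any engagement costs for which it has exactly two best teams, these teams differ in at most two vehicles. This class contains the gross substitutes utilities and also targets that need a pair of vehicles. For $n$ vehicles and nonbranching targets with marginal contributions of magnitude at most one, we prove two results. First, every assignment that no $L$ vehicles can jointly improve is within $O(nL^{-1/5})$ of optimal. Second, spatial adaptive play at a suitable fixed randomization level comes within $\varepsilon n$ of optimal in expectation, from any start, and stays there under slow changes of the utilities. For fixed $\varepsilon$, this takes polynomially many steps, and $O(n)$ steps if ranges and numbers of neighbors are bounded. Conversely, copies of any one branching utility, with suitable engagement costs, defeat spatial adaptive play for an exponential time at every fixed randomization level. They also defeat every local mechanism with a bounded number of rounds. Thus, for a finite library of target types with arbitrary bounded engagement costs and bounded ranges, spatial adaptive play can approach the optimum whenever any such mechanism can.*

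## 1 Introduction

Arslan, Marden, and Shamma [1] proposed to solve vehicle-target assignment problems by giving each vehicle a local utility and letting the vehicles negotiate. Their strongest guarantee pairs the wonderful life utility (WLU) with spatial adaptive play (SAP) [2,3], also known as log-linear learning, or with their selective version of it (sSAP). If time tends to infinity and then the randomization tends to zero, the assignment is optimal. This double limit says nothing about a negotiation of realistic length. Yet in their simulations, 200 identical vehicles reached 99% of the optimum after five revisions each. The question left open is when negotiation is both fast and near-optimal.

Later work has mostly treated these two requirements separately. Utility design guarantees a constant fraction of the optimum at every Nash equilibrium, such as $1/2$ for monotone submodular targets and $1-1/e$ for covering problems [4–6]. For log-linear learning, the general bound on the time to near-optimality is exponential in the number of players [7]. Much faster convergence is known for variants of the dynamics in games with interchangeable players or a few groups of them [8–10]. Related Markov chains find near-maximum matchings in polynomial time [11,12] and mix rapidly for softened intersections of two matroids [13]. These results give sufficient conditions. They do not locate the boundary in the model of [1], where vehicles are distinguishable and a target may value its teams arbitrarily.

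This paper locates that boundary when engagement costs are allowed. It is a condition on each target separately, which we call nonbranching. With marginal contributions bounded by one, we show the following.

1. If all targets are nonbranching, any assignment that is far from optimal can be improved by a few vehicles. Their number does not depend on the fleet, the ranges, or the team sizes (Theorem 3.1).
2. If all targets are nonbranching, SAP and sSAP find such improvements without coordination. For a fixed error per vehicle, they need polynomial time. With bounded ranges and numbers of neighbors, they need a bounded number of revisions per vehicle on average (Theorem 4.1).
3. If a finite library of target types contains a branching type, both conclusions fail for suitable engagement costs. No other local utility design or negotiation mechanism with a bounded number of rounds restores near-optimality (Theorem 5.1).

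Up to sign, nonbranching functions are the finite valuated $\Delta$-matroids of Cheung, Chin, Liu, and Vinzant [14]. The role of $\Delta$-matroids as the constraints that cannot copy a bit goes back to Feder [15]. Kuivinen [16] proved hardness of approximation outside this class, and the networks in Sec. 5 follow these ideas.

The closest precedents for Theorem 3.1 concern matroid parity. Lee, Sviridenko, and Vondrák [17] proved that local optima are near-optimal in the unweighted case. Soto [18] allowed weights for strongly base orderable matroids. A recent preprint [19] gives an approximation scheme for all weighted instances by interpolating between solutions of different cardinalities. A negotiation needs short improvements from *every* assignment, for nonlinear utilities that need not come from a matroid. We obtain these by a different argument, which forces a small random set of vehicles to consider staying idle.

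Section 2 fixes the model. Section 3 introduces nonbranching utilities and bounds the inefficiency of stable assignments. Section 4 analyzes the negotiations. Section 5 proves the converse and states the characterization, and Sec. 6 lists what remains open.

## 2 Formulation of the Assignment Problem

We use the model of [1]. There are vehicles $\mathcal V_1,\dots,\mathcal V_n$, targets $\mathcal T_1,\mathcal T_2,\dots$, and a null target $\mathcal T_0$. Vehicle $\mathcal V_i$ chooses $a_i$ from its range $\mathcal A_i$, where $\mathcal T_0\in\mathcal A_i$ and $2\le|\mathcal A_i|\le d$. The team of target $\mathcal T_j$ under the profile $a$ is $S_j(a)=\{i:a_i=\mathcal T_j\}$. Each non-null target has a utility $W_j$, a real function on the subsets of $\{i:\mathcal T_j\in\mathcal A_i\}$. The global utility and the optimality gap are

$$U(a)=\sum_{j\ge1}W_j(S_j(a)),\qquad \Gamma(a)=\max_b U(b)-U(a)$$

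The WLU of vehicle $\mathcal V_i$ is $U(a)-U(\mathcal T_0,a_{-i})$. It depends only on the team that $\mathcal V_i$ joins, and it makes $U$ a potential function [1].

Two vehicles are *neighbors* if their ranges share a non-null target. Let $\Delta\ge2$ bound the number of neighbors of any vehicle. The following assumption fixes the unit of utility.

**ASSUMPTION 2.1.** *For all $j$, $S$, and $i$, we have $|W_j(S\cup\{i\})-W_j(S)|\le1$.*

One vehicle therefore changes $U$ by at most 2 when it switches targets. Let $\|a-b\|$ be the number of vehicles with $a_i\ne b_i$. A profile $c$ lies *between* $a$ and $b$ if $c_i\in\{a_i,b_i\}$ for all $i$.

**DEFINITION 2.1 (STABILITY).** *A profile $a$ is* $L$-stable *if $U(c)\le U(a)$ whenever $\|a-c\|\le L$.*

The 1-stable profiles are the pure Nash equilibria under WLU.

## 3 Nonbranching Target Utilities

### 3.1 Definition and Examples

Let $W$ be a real function on the subsets of a finite set $N$. Given engagement costs $\pi\in\mathbb R^N$, a *best team* is a maximizer of $W(S)-\sum_{i\in S}\pi_i$.

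**DEFINITION 3.1 (NONBRANCHING).** *The function $W$ is* nonbranching *if, for every $\pi$ with exactly two best teams, these teams differ in at most two vehicles. Otherwise, it is* branching.

By Corollary 3.3 of [14], it is enough to check the restrictions in which at most four vehicles are free to join or leave.

*Example 3.1.* Suppose that the vehicles are anonymous, so $W(S)=\varphi(|S|)$. Then $W$ is branching if and only if $\varphi$ lies strictly below its chord at all interior integers of some interval $[s,t]$ with $t-s\ge3$.

To see this, note that a best team consists of cheapest vehicles. If there are exactly two, they either differ by one swap or are nested, with sizes $s<t$. The cost of the $k$ cheapest vehicles is convex in $k$, so the nested case puts $\varphi$ strictly below its chord. Conversely, give $s$ vehicles very low costs, give $t-s$ vehicles the slope of the chord, and give the others very high costs.

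Hence every concave $\varphi$ is nonbranching, including $V[1-(1-p)^s]$ from Scenario 1 of [1]. So are $I\{s\ge2\}$ and $\lfloor s/2\rfloor$, where vehicles work in pairs. A target that pays only when three or more vehicles engage it, as in Example 3.3 of [1], is branching.

*Example 3.2.* Gross substitutes utilities include weighted matroid ranks and targets that use only their most capable vehicle. They have the following exchange property [20]. For $i\in A\setminus B$, one can move $i$ from $A$ to $B$, and move at most one element of $B\setminus A$ back, without decreasing $W(A)+W(B)$. If $A$ and $B$ are the only best teams, this exchange must turn $A$ into $B$. Hence these utilities are nonbranching.

*Example 3.3.* As in Scenario 2 of [1], let $W(S)=1-\prod_{i\in S}(1-p_i)$, with three vehicles and $0<p_1\le p_2<p_3$. Choose $v$ with $p_1p_2<v<p_1p_3$. Choose costs so that the single vehicles have net values $v$, $v$, and $2v-p_1p_2$. The best teams are then exactly $\{1,2\}$ and $\{3\}$. Unequal elimination probabilities can therefore make a target branching.

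### 3.2 Closure Properties

We identify sets with binary vectors. Part (c) below is a valued form of the composition of $\Delta$-matroids [15,21].

**PROPOSITION 3.1.**

(a) *Adding an affine function, fixing a coordinate, and adding functions of disjoint sets of coordinates all preserve the nonbranching property.*

(b) *Let $W$ be nonbranching. If $W(\cdot,0)$ and $W(\cdot,1)$ have unique maximizers, these differ in at most one coordinate.*

(c) *If $W$ is nonbranching, so is $\widetilde W(x)=\max\{W(x,1,0),W(x,0,1)\}$.*

*Proof.* (a) An affine term is absorbed into the costs. A cost of large magnitude fixes a coordinate. The set of maximizers of a sum over disjoint coordinates is a product.

(b) Choose the cost of the last coordinate so that the two maxima are equal. There are then exactly two best teams, and they already differ in that coordinate.

(c) Absorb the costs into $W$, and suppose that $\widetilde W$ has exactly two maximizers $x,x'$. If both attain the maximum in the same restriction of $W$, apply (a). Otherwise, we may assume that $x$ is the unique maximizer of $W(\cdot,1,0)$ and $x'$ is the unique maximizer of $W(\cdot,0,1)$. A small generic change of the costs preserves these two facts and gives $W(\cdot,0,0)$ a unique maximizer. By (b), this maximizer is within distance one of both $x$ and $x'$. □

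### 3.3 Efficiency of Stable Assignments

**THEOREM 3.1.** *There is an absolute constant $K$ with the following property. Assume that all target utilities are nonbranching and satisfy Assumption 2.1. For any profiles $a\ne b$ and any integer $L\ge1$, there is a profile $c$ between them with $1\le\|a-c\|\le L$ and*

$$\frac{U(c)-U(a)}{\|a-c\|}\ \ge\ \frac{U(b)-U(a)}{\|a-b\|}-KL^{-1/5}\tag{1}$$

*In particular, every $L$-stable profile satisfies $\Gamma(a)\le KL^{-1/5}n$.*

*Proof.* The main task is to find a profile roughly halfway from $a$ to $b$ whose utility is not much below the linear interpolation. We pay the vehicles an increasing bonus for moving to $b$ and follow the optimal profile. It may jump from $a$ to $b$ all at once, so we add a random perturbation that makes large jumps unlikely. This is in the spirit of the rounding of phase transitions by disorder [22]. The proof is divided into four claims.

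Let $D=\{i:a_i\ne b_i\}$ and $m=|D|$. We may assume $m\ge2$. Put $\rho=[U(b)-U(a)]/m$, so $|\rho|\le2$. Give each $i\in D$ three states: state 0 is the target $a_i$, state 1 is the null target, and state 2 is the target $b_i$. Two of these may name the same target. For $x\in\{0,1,2\}^D$, let $a^x$ be the resulting profile, equal to $a$ outside $D$, and define

$$u(x)=U(a^x)-U(a)-\frac\rho2\sum_{i\in D}x_i$$

Then $u(0,\dots,0)=u(2,\dots,2)=0$. Changing one coordinate by one changes $u$ by at most 2.

Let $\delta=400m^{-1/5}$. Until Claim 3.4, assume $\delta\le1/4$. Given a real offset $\theta$, independently give each $i\in D$ a menu of two states and a bonus $\xi_i$, paid if it takes the higher state.

- With probability $1-2\delta$, the vehicle is *regular*. Its menu is $\{0,2\}$ and $\xi_i=\theta+\zeta_i$, with $\zeta_i$ uniform on $[0,\delta]$.
- Otherwise, it is *special*. Its menu is $\{0,1\}$ or $\{1,2\}$, each with probability $\delta$, and $\xi_i$ is uniform on $[-2,2]$.

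Maximize $u(x)$ plus the bonuses over these menus. Let $G(\theta)$ be the optimal value and $X(\theta)$ the maximizer, which is almost surely unique. Let $Y(\theta)$ be the number of regular vehicles in state 2 under $X(\theta)$, and let $M(\theta)=\mathbf E\,Y(\theta)$.

The first claim bounds the effect of one vehicle on all the others. Few special vehicles can respond to it, and a responding regular vehicle would have had a fair chance of responding had it been special.

**CLAIM 3.1.** *Allow each vehicle its own deterministic offset. Fix $i\in D$, and let $X^s$ be the maximizer over the other coordinates when $x_i$ is fixed at $s$. The expected number of regular $\ell\ne i$ with $X^0_\ell\ne X^2_\ell$ is at most $8/\delta^2$.*

*Proof.* We first show that, almost surely,

$$|\{\ell\ne i:\ \ell\text{ is special and }X^0_\ell\ne X^2_\ell\}|\le2\tag{2}$$

Give each $\ell\in D$ two binary coordinates, $y_\ell$ and $z_\ell$, which record its presence at $a_\ell$ and at $b_\ell$. States $0,1,2$ correspond to $(y_\ell,z_\ell)=(1,0),(0,0),(0,1)$. Each coordinate enters at most one target utility. Also, $x_\ell=1-y_\ell+z_\ell$, and each bonus is affine on its menu. By Proposition 3.1(a), the objective extends to a nonbranching function of all $(y,z)$.

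For menu $\{0,1\}$, fix $z_\ell=0$. For menu $\{1,2\}$, fix $y_\ell=0$. For each regular $\ell\ne i$, eliminate both coordinates by Proposition 3.1(c). What remains is a nonbranching function of $(y_i,z_i)$ and one coordinate for each special $\ell\neq i$. By Proposition 3.1(b), at most one special vehicle differs between $X^0$ and $X^1$, and at most one between $X^1$ and $X^2$. This proves (2).

Now fix $\ell\ne i$ and condition on the menus and bonuses of the remaining vehicles. Let $v^s(t)$ be the optimal value with $x_i=s$ and $x_\ell=t$, omitting the bonuses of $i$ and $\ell$. With menu $\{p,q\}$, $p<q$, vehicle $\ell$ takes state $q$ in $X^s$ exactly when $\xi_\ell$ exceeds

$$\beta^s_{pq}=v^s(p)-v^s(q)$$

up to a null event. Thus $X^0_\ell\ne X^2_\ell$ when $\xi_\ell$ falls in an interval of length $J_{pq}=|\beta^0_{pq}-\beta^2_{pq}|$. Since $\beta^s_{02}=\beta^s_{01}+\beta^s_{12}$, we have $J_{02}\le J_{01}+J_{12}$. The thresholds $\beta^s_{01}$ and $\beta^s_{12}$ lie in $[-2,2]$. Therefore,

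$$\mathbf{Prob}\{\ell\text{ special},\,X^0_\ell\ne X^2_\ell\}=\frac{\delta(J_{01}+J_{12})}4,\qquad \mathbf{Prob}\{\ell\text{ regular},\,X^0_\ell\ne X^2_\ell\}\le\frac{J_{02}}\delta$$

The second probability is at most $4/\delta^2$ times the first. Remove the conditioning, sum over $\ell$, and use (2). □

The second claim shows that the mean response to the offset is gradual.

**CLAIM 3.2.** *For $t>0$, we have $|M(\theta+t)-M(\theta)|\le9mt/\delta^3$.*

*Proof.* Raise the offsets by $t$ one vehicle at a time. When the offset of $i$ is raised, couple its old and new data so that they differ only when it is regular, and with probability at most $t/\delta$. Do this independently of the other vehicles. When the data differ, both maximizers belong to $\{(0,X^0),(2,X^2)\}$. Since $X^0$ and $X^2$ do not depend on the data of $i$, Claim 3.1 bounds the expected change in $Y$ by $(t/\delta)(1+8/\delta^2)\le9t/\delta^3$. □

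The third claim shows that the actual response is close to its mean.

**CLAIM 3.3.** *For $|\theta|\le5$, we have $\mathbf E|Y(\theta)-M(\theta)|\le m/20$.*

*Proof.* Consider any offset of magnitude at most 6. Let $G_i$ be the optimal value after $i$ is made regular with $\zeta_i=0$. If $i$ was regular, then $|G-G_i|\le\delta$. In all cases, $G$ and $G_i$ exceed the optimal value with $x_i$ fixed at 0 by amounts in $[-2,11]$, so $|G-G_i|\le13$. The Efron–Stein inequality [23] bounds the variance by $\sum_i\mathbf E(G-G_i)^2$, because $G_i$ does not depend on the data of $i$. Hence

$$\operatorname{Var}G\le m(\delta^2+338\delta)\le19^2m\delta$$

Write $\bar G=G-\mathbf EG$. For $0<t\le1$, optimality gives

$$tY(\theta)\le G(\theta+t)-G(\theta)\le tY(\theta+t)$$

Combining the first inequality with the expectation of the second, we obtain

$$Y(\theta)-M(\theta)\le M(\theta+t)-M(\theta)+\frac{\bar G(\theta+t)-\bar G(\theta)}t$$

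The left side has mean zero, so its expected absolute value is twice its expected positive part. By Claim 3.2,

$$\mathbf E|Y(\theta)-M(\theta)|\le\frac{18mt}{\delta^3}+\frac{76\sqrt{m\delta}}t$$

At $t=\delta^3/1000$, the right side is $(0.018+0.02375)m<m/20$. □

The fourth claim produces the halfway profile.

**CLAIM 3.4.** *For every $m\ge2$, some $c$ between $a$ and $b$ satisfies $m/3\le\|a-c\|\le2m/3$ and*

$$U(c)-U(a)\ge\rho\|a-c\|-41\delta m$$

*Proof.* If $\delta>1/4$, any $c$ at such a distance will do, since $u\ge-4m$. Suppose $\delta\le1/4$. A switch between states 0 and 2 changes $u$ by at most 4, so $M(-5)=0$ and $M(5)=(1-2\delta)m\ge m/2$. By Claim 3.2, some $\theta\in[-5,5]$ has $M(\theta)=m/2$.

Let $R$ be the number of special vehicles. Markov's inequality gives

$$\mathbf{Prob}\{|Y-m/2|>m/6\}\le0.3,\qquad \mathbf{Prob}\{R>4\delta m\}\le0.5$$

Fix an outcome in which neither event occurs. Consider the two feasible points with all special vehicles in their lower states and the regular vehicles either all in state 0 or all in state 2. They show that

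$$G\ge\max\{0,\theta(m-R)\}-4R\ge\theta Y-4R$$

On the other hand, $G\le u(X)+\theta Y+\delta m+2R$. Hence $u(X)\ge-6R-\delta m$.

Reset all special vehicles to state 0, which lowers $u$ by at most $4R$. The resulting $x\in\{0,2\}^D$ has $Y$ coordinates equal to 2, and $u(x)\ge-10R-\delta m\ge-41\delta m$. Take $c=a^x$. □

*Final Step: Shrinking the Coalition.* While $m=\|a-b\|$ exceeds $L$, replace $b$ by the profile from Claim 3.4. Put $K_0=41\cdot400$. Each replacement lowers the gain per moved vehicle by at most $3K_0m^{-1/5}$, and multiplies $m$ by a factor in $[1/3,2/3]$. The total loss is at most

$$3K_0L^{-1/5}\sum_{k\ge0}(2/3)^{k/5}\le39K_0L^{-1/5}$$

This proves (1) with $K=39K_0$. If $a$ is $L$-stable and not optimal, take $b$ optimal and note that the left side of (1) is nonpositive. □

The factor $L^{-1/5}$ cannot be replaced by $o(1/L)$. Take $n=L+1$ vehicles and targets on a cycle. Let $\mathcal V_i$ be worth $1/2$ at $\mathcal T_i$ and $1/2+1/(2L)$ at $\mathcal T_{i+1}$, and let each target use only its best vehicle. The profile $a_i=\mathcal T_i$ is $L$-stable and has gap $n/(2L)$.

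## 4 Negotiation Mechanisms

### 4.1 Review: Selective Spatial Adaptive Play

In one step of sSAP [1], a uniformly chosen vehicle $\mathcal V_i$ samples $n_i\ge1$ of its other targets uniformly without replacement. It then chooses among these and its current target with probabilities proportional to $\exp(\mathrm{WLU}/\tau)$. Here $\tau>0$ is the randomization level. SAP is the case $n_i=|\mathcal A_i|-1$. Everything below holds for any choice of the $n_i$.

The proof of Theorem 4.2 in [1] shows that the transition matrix $P$ is reversible with respect to $\mu(a)\propto e^{U(a)/\tau}$. Under Assumption 2.1, each candidate is chosen with probability at least $e^{-2/\tau}/(n_i+1)$. Each alternative is sampled with probability at least $n_i/d$. Hence

$$P(a,a)\ge\frac{e^{-2/\tau}}d,\qquad P(a,a')\ge\frac{e^{-2/\tau}}{2nd}\quad\text{if }\|a-a'\|=1\tag{3}$$

### 4.2 Time to Near-Optimality

For $0<\varepsilon<1$, define

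$$L=\left\lceil\left(\frac{8K}\varepsilon\right)^5\right\rceil,\quad Q=(d\Delta^2)^L,\quad\bar\tau=\frac{\varepsilon}{8\ln(32LQ/\varepsilon)},\quad\kappa=\frac{\varepsilon\tau\,e^{-(2L+4)/\tau}}{64L^2Qd^2}$$

**THEOREM 4.1.** *Assume that all target utilities are nonbranching and satisfy Assumption 2.1. Let $0<\tau\le\bar\tau$. From any initial profile, the proposals $a(k)$ of sSAP with WLU satisfy*

$$\mathbf E\,\Gamma(a(k))\le\varepsilon n\qquad\text{for all }k\ge4n/\kappa\tag{4}$$

*At $\tau=\bar\tau$, this number of steps is $n(d\Delta)^{O(\varepsilon^{-11})}$.*

*The same conclusion holds for the current gap if the ranges are fixed and the utilities follow a predetermined sequence $U^0,U^1,\dots$, each satisfying the assumptions, such that*

$$\sum_{t=k'}^{k-1}\max_a|U^{t+1}(a)-U^t(a)|\le\frac{\kappa(k-k')}4+\frac{\varepsilon n}8\qquad\text{for all }k'<k\tag{5}$$

For fixed $\varepsilon$, the time is thus polynomial in the numbers of vehicles and targets. For bounded $d$ and $\Delta$, it is linear in $n$, and $\bar\tau$ does not depend on $n$.

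*Proof.* We do not show that the chain mixes. As in the study of locally stationary distributions [24], we show that it cannot be nearly at rest while its gap is large.

Call an ordered pair $(a,c)$ a *gain move* if $U(c)\ge U(a)+\varepsilon/8$ and the vehicles with $a_i\ne c_i$ form a connected set of size at most $L$ in the neighbor graph. We call this set the coalition of the move. The first claim says that poor profiles have many gain moves.

**CLAIM 4.1.** *At least $[\Gamma(a)-\varepsilon n/4]/(2L)$ gain moves start at $a$.*

*Proof.* Take a maximal collection of gain moves from $a$ with disjoint coalitions, and let $s$ be its size. Let $b$ agree with $a$ on these coalitions and with an optimal profile elsewhere. Then $U(b)-U(a)\ge\Gamma(a)-2sL$.

Suppose that the right side exceeds $\varepsilon n/4$. Theorem 3.1 then gives a set of at most $L$ vehicles, disjoint from the chosen coalitions, that gains at least $\varepsilon/8$ per member. Its connected components share no non-null target, so their gains add. Some component gains at least $\varepsilon/8$, which contradicts maximality. □

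For a distribution $\nu$ on profiles, let $f=\nu/\mu$, and define

$$F(\nu)=\mathbf E_\nu U+\tau\mathcal H(\nu),\qquad \mathcal E=\sum_{(a,a'):\,\|a-a'\|=1}\mu(a)\left(\sqrt{f(a)}-\sqrt{f(a')}\right)^2$$

where $\mathcal H$ is the entropy. The second claim measures the increase of $F$ in one step.

**CLAIM 4.2.** *For every $\nu$, we have $F(\nu P)-F(\nu)\ge\tau e^{-4/\tau}\mathcal E/(2nd^2)$.*

*Proof.* Up to a constant, $F(\nu)$ equals $-\tau\mathbf E_\mu[f\ln f]$. By reversibility, $\nu P$ has density $Pf$. Therefore,

$$F(\nu P)-F(\nu)=\tau\sum_a\mu(a)\,[P(f\ln f)-(Pf)\ln(Pf)](a)$$

Any nonnegative random variable $Z$ satisfies $\mathbf E[Z\ln Z]-\mathbf EZ\ln\mathbf EZ\ge\operatorname{Var}\sqrt Z$. To check this, scale to $\mathbf EZ=1$ and use $z\ln z\ge2(z-\sqrt z)$. The bracket is thus at least the variance of $\sqrt f$ under $P(a,\cdot)$, which is at least

$$P(a,a)\sum_{a'}P(a,a')\left(\sqrt{f(a)}-\sqrt{f(a')}\right)^2$$

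Now apply (3). □

The third claim routes the gain moves through single revisions, using the path method of [12].

**CLAIM 4.3.** *If $\mathbf E_\nu\Gamma\ge\varepsilon n/2$, then $F(\nu P)-F(\nu)\ge\kappa$.*

*Proof.* A connected set of size $s$ containing a given vehicle is traced by a walk of length $2s-2$ around a spanning tree. So there are at most $\sum_{s\le L}\Delta^{2s-2}d^s\le Q$ ways to choose a coalition containing that vehicle and one target for each member.

Summing over all gain moves and using Claim 4.1 gives

$$\frac{\varepsilon n}{8L}\le\sum_{(a,c)}\mu(a)f(a)\le2\sum_{(a,c)}\mu(a)f(c)+2\sum_{(a,c)}\mu(a)\left(\sqrt{f(a)}-\sqrt{f(c)}\right)^2\tag{6}$$

For a gain move, $\mu(a)f(c)\le e^{-\varepsilon/(8\tau)}\nu(c)$. At most $nQ$ gain moves end at any $c$. The first term on the right of (6) is therefore at most $2nQe^{-\varepsilon/(8\tau)}\le\varepsilon n/(16L)$.

For the second term, pass from $a$ to $c$ by switching the members in order of their indices. Every profile $z$ on this path has $\mu(a)\le e^{2L/\tau}\mu(z)$. A step $(z,z')$ lies on at most $Q$ paths. Indeed, the move is determined by the step, its coalition, and, for each member $i$, the one of $a_i,c_i$ that differs from $z_i$. By the Cauchy–Schwarz inequality, the second term is at most $2LQe^{2L/\tau}\mathcal E$.

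Hence $\mathcal E\ge\varepsilon ne^{-2L/\tau}/(32L^2Q)$, and Claim 4.2 completes the proof. □

*Final Step: Bounding the Gap.* Constant utilities satisfy (5), so we treat the general case. Let $\nu_k$ be the distribution of $a(k)$, and suppose the next step uses $U^k$. Put

$$\Phi_k=\mathbf E\,\Gamma(a(k))-\tau\mathcal H(\nu_k)$$

with the gap computed from $U^k$. Since $\tau\ln d\le\varepsilon/8$,

$$\Phi_k\le\mathbf E\,\Gamma(a(k))\le\Phi_k+\varepsilon n/8,\qquad\Phi_0\le2n$$

Claims 4.2 and 4.3 give

$$\Phi_{k+1}\le\Phi_k-\kappa I\{\Phi_k\ge\varepsilon n/2\}+2\max_a|U^{k+1}(a)-U^k(a)|$$

Let $k\ge4n/\kappa$. If $\Phi_t\ge\varepsilon n/2$ for all $t<k$, then (5) yields $\Phi_k\le2n-\kappa k/2+\varepsilon n/4\le\varepsilon n/4$. Otherwise, sum from the last $k'<k$ with $\Phi_{k'}<\varepsilon n/2$ to obtain $\Phi_k\le3\varepsilon n/4+\kappa/2$. Since $\kappa\le\varepsilon/4$, both cases give (4).

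At $\tau=\bar\tau$, we have $\ln(1/\kappa)=O(L^2\varepsilon^{-1}\ln(d\Delta))$, which gives the stated number of steps. □

With constant utilities, the vehicles can finish by making only strictly improving switches. This never increases the gap, and it ends at a pure Nash equilibrium.

## 5 Branching Target Utilities

A *library* $\mathcal W$ is a finite collection of set functions, scaled so that their marginal contributions have magnitude at most $1/3$. In a *$\mathcal W$-problem*, each target utility has the form

$$W_j(S)=W(S)-\sum_{i\in S}\pi_{ij},\qquad W\in\mathcal W,\quad|\pi_{ij}|\le2/3$$

after the vehicles in its range are identified with the ground set of $W$. Such problems satisfy Assumption 2.1. If the ranges are bounded, so is $\Delta$.

**DEFINITION 5.1 (LOCAL MECHANISM).** *In an* $r$-round local mechanism, *each vehicle holds an independent, identically distributed random seed. A common rule determines its final target from the ranges, target utilities, and seeds within distance $r$ in the neighbor graph, without using global labels.*

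This allows arbitrary local utility designs, messages, and computation.

**THEOREM 5.1.** *Suppose that $\mathcal W$ contains a branching function. There is $\varepsilon_0>0$ for which the following hold among $\mathcal W$-problems with $d=3$.*

(a) *There are arbitrarily large problems with a $\lfloor\varepsilon_0n\rfloor$-stable profile $a^0$ such that $\Gamma(a^0)\ge\varepsilon_0n$. Started at $a^0$, sSAP with WLU satisfies $\mathbf E\,\Gamma(a(k))\ge\varepsilon_0n$ for every fixed $\tau>0$ and all $k\le e^{n/2}$.*

(b) *For every $r$, every $r$-round local mechanism has expected gap at least $\varepsilon_0n$ on some problem.*

*Proof.* Choose $W\in\mathcal W$, with ground set $N$, and costs for which the only best teams $A,B$ differ in at least three vehicles. Clipping the costs to $[-1/2,1/2]$ does not change the best teams. Subtract a constant so that $A$ and $B$ have net value 0. All other teams have net value at most $-g$, for some $0<g\le1/3$. We may assume $|B\setminus A|\ge2$. We call the elements of a copy of $N$ its *slots*.

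We first build a *cell* with three distinguished slots, called ports.

- If $|B\setminus A|\ge3$, the cell is one target. Its ports are three slots of $B\setminus A$.
- Otherwise, $|B\setminus A|=2$ and $A\setminus B\ne\emptyset$. The cell has two targets $T,T'$. One vehicle is shared by a slot of $B\setminus A$ in $T$ and a slot of $A\setminus B$ in $T'$. The ports are the three remaining slots of $B\setminus A$, with the one in $T$ first.

Given a cubic graph, place a cell at each vertex. For each edge, one vehicle is shared by a port at each end. Every remaining slot gets a private vehicle. Lower the cost of the first port of cell $v$ by $h_v\in[0,g/2]$. This is a $\mathcal W$-problem with $d=3$, and it has between $3/2$ and $2|N|$ vehicles per vertex.

A cell is *on* if all its teams are $B$, *off* if all are $A$, and *proper* if each is $A$ or $B$. A proper cell with its first port occupied is on. In the two-target case, this holds because $T$ then has the shared vehicle, so $T'$ cannot have team $A$. If $\iota(a)$ counts the improper cells, it follows that

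$$U(a)\le\sum_{v\text{ on}}h_v-\frac g2\,\iota(a)\tag{7}$$

The cells that are on form an independent set. Conversely, any independent set can be turned on with all other cells off, and then equality holds in (7). So the optimum is the maximum weight of an independent set, and

$$\Gamma(a)\ge g\,\iota(a)/2\tag{8}$$

*Part (a).* For some $\lambda\in(0,1]$, there are arbitrarily large cubic bipartite graphs, with sides $V_1,V_2$ of size $q$, in which every $S\subseteq V_2$ with $|S|\le q/2$ has at least $(1+\lambda)|S|$ neighbors [25]. Set $h_v=g/4$ on $V_1$ and $h_v=(1+\lambda/2)g/4$ on $V_2$. Let $a^0$ turn $V_1$ on and $V_2$ off. Then $\Gamma(a^0)\ge\lambda gq/8$.

Suppose $\|a-a^0\|\le R_0:=\lfloor q/2\rfloor$. Let $S$ consist of the cells of $V_2$ that are on, and let $Z$ consist of the cells of $V_1$ that are not on. Each cell of $S$ holds a displaced vehicle, so $|S|\le q/2$ and $|Z|\ge(1+\lambda)|S|$. By (7),

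$$U(a)-U(a^0)\le\frac g4\left[\left(1+\frac\lambda2\right)|S|-|Z|\right]-\frac g2\iota(a)\le-\frac{\lambda g}{16}\,(|Z|+\iota(a))$$

A proper cell of $V_2$ that is not off occupies a port, and so is adjacent to $Z$. Thus at most $4|Z|+\iota(a)$ cells have changed, and $\|a-a^0\|\le8|N|(|Z|+\iota(a))$. With $\gamma=\lambda g/(128|N|)$, we obtain

$$U(a)\le U(a^0)-\gamma\|a-a^0\|\qquad\text{whenever }\|a-a^0\|\le R_0\tag{9}$$

In particular, $a^0$ is $R_0$-stable.

For $a$ at distance $R_0$, reversibility gives $P^k(a^0,a)\le\mu(a)/\mu(a^0)\le e^{-\gamma R_0/\tau}$. There are at most $3^n$ such profiles. Choose $\tau_0>0$, independent of $q$, so that $3^ne^{-\gamma R_0/\tau_0}\le e^{-n}$. If $\tau\le\tau_0$, the chain reaches distance $R_0$ within $e^{n/2}$ steps with probability at most $e^{-n/2}$. By (9), its expected gap remains at least $\Gamma(a^0)/2$ during this time.

Now let $\tau>\tau_0$. For $k\le R_0$, (9) applies directly. For later times, fix a target and let $\omega_k$ be the probability that its team is neither $A$ nor $B$. Adding or removing one vehicle turns $A$ or $B$ into such a team. By (3), this has probability at least $\alpha/n$ per step, where $\alpha=e^{-2/\tau_0}/6$. Any change of the team has probability at most $|N|/n$. For large $n$, it follows that

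$$\omega_{k+1}\ge\left(1-\frac{|N|+\alpha}n\right)\omega_k+\frac\alpha n,\qquad\text{so}\qquad\omega_k\ge\frac{\alpha(1-e^{-k/n})}{|N|+\alpha}$$

For $k\ge R_0$, this is bounded below by a positive constant. By (8), the expected gap is at least a constant multiple of $n$.

*Part (b).* We use a large-girth argument of the kind found in [26]. There are cubic graphs of arbitrarily large girth in which no independent set has more than $6/13$ of the vertices [27]. Take one with $q$ vertices and with girth large compared with $r$. Set all $h_v=h:=g/4$. Build a second problem on its bipartite double cover, keeping the same ordering of the ports.

Corresponding targets in the two problems have isomorphic surroundings to the depth seen by the mechanism, so their teams have the same distribution. The expected utility on the cover is therefore twice that on the original graph, and is at most $12hq/13$. The optimum on the cover is at least $hq$. The expected gap is at least $hq/13$, a constant multiple of the number of vehicles.

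Taking $\varepsilon_0$ below all these constants proves the theorem. □

**COROLLARY 5.1.** *For a library $\mathcal W$, the following are equivalent.*

1. *Every member of $\mathcal W$ is nonbranching.*
2. *For every $\varepsilon>0$, there is $L$ such that all $L$-stable profiles of all $\mathcal W$-problems have gap at most $\varepsilon n$.*
3. *For every $\varepsilon>0$ and $d$, there are $\tau$ and $C$ such that sSAP with WLU has expected gap at most $\varepsilon n$ at all steps $k\ge Cn$, from any start, on all $\mathcal W$-problems with ranges at most $d$.*
4. *For every $\varepsilon>0$ and $d$, some local mechanism with a bounded number of rounds has expected gap at most $\varepsilon n$ on all $\mathcal W$-problems with ranges at most $d$.*

*Proof.* Theorems 3.1 and 4.1 show that 1 implies 2 and 3. Theorem 5.1 shows that each of 2, 3, and 4 implies 1. It remains to derive 4 from 3.

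Run sSAP from the all-null profile with independent unit-rate Poisson clocks. For a sufficiently large constant time $t$, at least $Cn$ revisions occur with probability at least $1-\varepsilon$. Since $\Gamma\le2n$, the expected gap at time $t$ is at most $3\varepsilon n$.

Let each vehicle simulate this run from the seeds, with the vehicles at distance $r$ or more frozen. Its own final target can be wrong only if the clocks along some path of $r$ distinct vehicles leading to it ring in order. This has probability at most $(\Delta t)^r/r!$. For a sufficiently large constant $r$, the simulation therefore adds at most $\varepsilon n$ to the expected gap. Rescaling $\varepsilon$ proves 4. □

## 6 Conclusions

For a finite library with arbitrary bounded engagement costs and bounded ranges, a condition on single targets decides whether local negotiation can approach the optimum. When it holds, the pairing of WLU with SAP or sSAP proposed in [1] already suffices, with a bounded number of revisions per vehicle on average. When it fails, no local design with a bounded number of rounds succeeds on all instances. Identical vehicles with independent engagements satisfy the condition, as do targets that need a pair. Targets that need three vehicles do not, and unequal elimination probabilities can also violate it.

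The guarantees are additive, in units of the largest marginal contribution, and the constants are far too large to predict practical running times. The negative results concern worst cases with engagement costs and do not apply to the random instances simulated in [1]. Three questions remain open. The best rate in Theorem 3.1 lies between $L^{-1}$ and $L^{-1/5}$. We do not know whether the linear time bound survives when the number of neighbors is unbounded. Finally, the exponential lower bound is proved only for fixed $\tau$, and we do not know whether it extends to every cooling schedule.

## Nomenclature

- $n,\ d,\ \Delta$ = number of vehicles, bound on range size, bound on number of neighbors
- $U,\ \Gamma$ = global utility, optimality gap
- $\|a-b\|$ = number of vehicles whose targets differ in $a$ and $b$
- $\tau,\ P,\ \mu$ = randomization level, transition matrix, stationary distribution
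- $\mathcal H(\nu)$ = entropy, $-\sum_a\nu(a)\ln\nu(a)$
- $I\{\cdot\}$ = indicator function
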